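\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,natbib}

\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\epr}{\hfill $\Box$\medskip}
\newcommand{\pr}{\noindent{\bf Proof.} }
\newcommand{\R}{\mathbb{R}}
\newcommand{\BS}{\mathbb{S}}
\newcommand{\clo}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{Ratios, log-ratios or nothing: a classification of\\ coherent means for compositional data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Marginal stability leads to the arithmetic mean of compositions, and subcompositional coherence leads to the geometric mean. This work determines what happens when a mean must be coherent with an arbitrary family of reports, a report being any nonnegative linear map followed by closure. First, a smooth symmetric coherent mean exists near a composition if and only if all the reports become linear in one system of coordinates made of ratios and log-ratios of linear forms. This can be decided by solving a linear system. Second, for an irreducible family, every continuous coherent mean is arithmetic, geometric or dictatorial. Third, except with four parts, a continuous mean that treats the parts alike and is coherent with even one report is a weighted arithmetic mean or a weighted geometric mean with a pseudocount, possibly zero. Finally, the covariance models for which cokriging is coherent are described by a matrix algebra attached to the family. The proportional model is the irreducible case.
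\end{abstract}

\section{Introduction}

This work is concerned with the coherence requirements that a mean of compositional data can satisfy, and with the geostatistical models that they allow. A composition with $p\ge3$ parts is a point of the open simplex
$$\BS=\{x=(x^1,\dots,x^p):\ x^k>0,\ \sigma(x)=1\},\qquad \sigma(x)=x^1+\dots+x^p .$$
Compositions are seldom used as they stand. Parts are merged or discarded, oxides are converted into elements, and the result is closed again. One would like the mean, once reported in such a way, to depend only on the data reported in the same way.

Two versions of this requirement divide the field. If it is imposed for all subcompositions, one arrives at the normalized geometric mean and at log-ratio analysis \citep{Aitchison1986,Egozcue2011}. If it is imposed for each part taken alone, it is the marginal stability of \citet{AM}. They showed that it characterizes weighted arithmetic means, and they linked it to the proportional covariance model. They left open how the two axioms should be compared, and they asked for a counterpart of their theorem in the Aitchison geometry. The debate continues \citep{Scealy2014,Greenacre2020,Firth2023}, and power transformations have been proposed as a compromise \citep{Clarotto2022}.

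The same two cases are classical in the pooling of probability distributions, where they give linear pools \citep{Aczel1980,McConway1981} and logarithmic pools \citep{GWZ1984}. Axioms of both kinds taken together lead to dictatorship, that is, to a mean that copies one fixed sample \citep{Genest1984}. \citet{Dietrich2017} extended the linear theory to general families of events. In our terms, these are two-part amalgamations, all divided by the same total.

\medskip

Practical requirements are usually mixed. Suppose that two grades $x^1,x^2$ and their ratio matter, and let $x_1=(0.1,0.4,0.5)$ and $x_2=(0.4,0.4,0.2)$. The normalized geometric mean changes the common second grade into $0.437$. The arithmetic mean has ratio $0.625$, which becomes $0.4$ if $x_2$ is replaced by $(0.1,0.1,0.8)$, although the ratios in the data are unchanged. A third mean meets all three requirements: take the geometric mean of each grade, and let the last part be the remainder. With four parts, on the other hand, we shall see that only dictatorships respect the quantities $x^1$, $x^2$, $x^1/x^3$ and $x^2/x^4$. Which lists of requirements can be met? Could some list call for a geometry that is neither Euclidean nor that of Aitchison?

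\medskip

The main result, Theorem \ref{th:exist}, answers both questions locally, for smooth means and for any family of reports with any numbers of parts. Whenever the requirements can be met, they can be met by juxtaposing arithmetic and geometric means of suitable linear forms. Theorems \ref{th:tri} and \ref{th:one} are global uniqueness results, in which continuity is the only regularity assumed. Theorem \ref{th:cov} gives the consequences for covariance functions.

In geometric language, the level sets of the reports form a web, and Theorem \ref{th:exist} classifies the parallelizable webs of linear projections in all codimensions. The classical results of this kind concern webs of lines and planes \citep{Graf1924,Blaschke1938}. For one relation between scalar reports, our axiom is also an equation of consistent aggregation, solved under injectivity and surjectivity assumptions by \citet{Aczel1996}. None of these results is used in the proofs.

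\medskip

Section \ref{sec:primer} introduces reports and axioms. The characterization theorems are stated in Sect.~\ref{sec:main}. Section \ref{sec:cov} deals with covariance models, and Sect.~\ref{sec:disc} contains a discussion. The longer proofs are in the Appendices.

\section{A primer on reports and stable means}
\label{sec:primer}

\subsection{Reports and axioms}

Let $V=\R^p$ and let $\clo(y)=y/\sigma(y)$ denote closure. A \emph{report} is a map $\rho(y)=\clo(Ly)$ on $\BS$, where the matrix $L$ has nonnegative entries, no zero row, and rank between $2$ and $p-1$. Ranks $1$ and $p$ are left out because they would impose nothing. The part $y^k$ corresponds to the report $(y^k,1-y^k)$, and the ratio $y^k/y^l$ to the report $\clo(y^k,y^l)$.

We fix a nonempty family of reports $\rho_j$, finite or not. Let $K_j\subset V$ be the kernel of $L_j$. Let $U_j$ be its row space, which is the space of linear forms vanishing on $K_j$. For $y,z\in\BS$,
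\begin{equation}\label{eq:fibre}
\rho_j(y)=\rho_j(z)\iff z\in K_j+\R y .
\end{equation}
The level sets of $\rho_j$ are called its fibres.

The data range over a nonempty open convex set $D\subset\BS$. A \emph{mean} is a map $M:D^n\to\BS$, with $n\ge2$ fixed. Allowing $D\ne\BS$ leaves room for negative weights. The following axioms are considered.
\begin{enumerate}
\item[C1] \emph{Reflexivity:} $M(x,\dots,x)=x$.
\item[C2] \emph{Stability:} for every $j$, if $\rho_j(x_i)=\rho_j(x_i')$ for $i=1,\dots,n$, then
$$\rho_j(M(x_1,\dots,x_n))=\rho_j(M(x'_1,\dots,x'_n)).$$
\item[C3] \emph{Continuity:} $M$ is continuous on $D^n$.
\item[C4] \emph{Symmetry:} $M$ is unchanged when the samples are permuted.
\item[C5] \emph{Neutrality} (for $D=\BS$): $M(\tau x_1,\dots,\tau x_n)=\tau M(x_1,\dots,x_n)$ for every permutation $\tau$ of the parts.
\end{enumerate}
A mean is \emph{dictatorial} if there is an $i$ such that $M(x_1,\dots,x_n)=x_i$ on $D^n$. \emph{Smooth} stands for three times continuously differentiable.

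\subsection{Arithmetic and geometric families}

Let $\lambda_1,\dots,\lambda_n$ be real numbers with sum $1$, and write $\propto$ for equality up to a positive factor.

The family is \emph{arithmetic} if some nonzero form $b$ belongs to every $U_j$. Then $L_jy/b(y)$ depends only on $\rho_j(y)$. Hence, on data with $b(x_i)>0$, the formula
\begin{equation}\label{eq:ari}
M(x_1,\dots,x_n)\propto\sum_{i=1}^n\lambda_i\frac{x_i}{b(x_i)}
\end{equation}
satisfies C1--C3 wherever it defines a point of $\BS$.

The family is \emph{geometric} if there is a basis $b_1,\dots,b_p$ of linear forms such that each $U_j$ is spanned by some of the $b_r$. Equivalently, each $K_j$ is spanned by vectors of the dual basis $v_1,\dots,v_p$. The hyperplanes $b_r=0$ cut $D$ into open \emph{cells}. On a given cell, the signs are chosen so that all $b_r$ are positive. Since $\rho_j$ is equivalent to the ratios of the $b_r\in U_j$, the same conclusion holds on that cell for
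\begin{equation}\label{eq:geo}
M(x_1,\dots,x_n)\propto\sum_{r=1}^p\Big\{\prod_{i=1}^n b_r(x_i)^{\lambda_i}\Big\}v_r .
\end{equation}

\subsection{Weights and adapted coordinates}

Fix $x\in\BS$. Let $\pi$ be the quotient map from $V$ onto $T=V/\R x$, and put $T_j=\pi K_j$. We identify $T$ with the tangent space $\ker\sigma$ of the simplex. Then $T_j$ is the tangent space at $x$ of the fibre of $\rho_j$, and $T_j\neq T$. Define the algebra
$$E_x=\{A:T\to T\ \hbox{linear}:\ AT_j\subset T_j\ \hbox{for all}\ j\}.$$
The \emph{weights} of a smooth mean at $x$ are its partial derivatives $\Lambda_i=\partial_iM(x,\dots,x)$. Under C1 and C2, they add up to $I$ and belong to $E_x$.

The family is \emph{decomposable} at $x$ if $T=T'\oplus T''$, with nonzero summands and with $T_j=(T_j\cap T')\oplus(T_j\cap T'')$ for all $j$. It is \emph{irreducible} at $x$ if $E_x=\R I$. An irreducible family is indecomposable, since the projections of a decomposition belong to $E_x$. For reports of rank 2, $A\in E_x$ means that the gradient of each report is an eigenvector of $A^\top$. Such a family is thus irreducible exactly when the gradients span the dual of $T$ and cannot be split into two groups with independent spans.

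A smooth diffeomorphism $\Phi$ from a neighborhood of $x$ in $\BS$ onto an open subset of $T$ is \emph{adapted} if, for all $j$,
\begin{equation}\label{eq:adapted}
\Phi(y)-\Phi(z)\in T_j\iff z\in K_j+\R y.
\end{equation}
By \eqref{eq:fibre}, every report is then a linear projection in the coordinates $\Phi$. For an arithmetic family with $b(x)=1$, and for a geometric family with all $b_r(x)=1$, put respectively
\begin{equation}\label{eq:phi}
\Phi(y)=\frac{\pi y}{b(y)},\qquad\qquad
\Phi(y)=\sum_{r}\ln b_r(y)\,\pi v_r=\sum_{r\ge2}\ln\frac{b_r(y)}{b_1(y)}\,\pi v_r .
\end{equation}
Both maps have derivative $\pi$ at $x$, and both satisfy \eqref{eq:adapted} wherever they are defined. In the first case, each side of \eqref{eq:adapted} says that $y/b(y)-z/b(z)\in K_j$. In the second case, each side says that $b_r(y)/b_r(z)$ is the same for all $b_r\in U_j$. Formulas \eqref{eq:ari} and \eqref{eq:geo} both read $\Phi(M)=\sum_i\lambda_i\Phi(x_i)$.

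\section{An axiomatic characterization of stable means}
\label{sec:main}

\subsection{Existence}

\begin{theo}[Existence of a stable mean]\label{th:exist}
For any family of reports and any $x\in\BS$, the following statements are equivalent.
\begin{enumerate}
\item On some neighborhood $D$ of $x$, a smooth mean satisfies C1, C2 and C4.
\item On some neighborhood $D$ of $x$, a smooth mean satisfies C1 and C2, and one of its weights at $x$ has neither $0$ nor $1$ as an eigenvalue.
\item There is a symmetric trilinear map $P:V^3\to T$ such that
\begin{equation}\label{eq:P}
P(x,x,v)=\pi v\ \ \hbox{for all}\ v,\qquad P(K_j,V,V)\subset T_j\ \ \hbox{for all}\ j.
\end{equation}
\item There is an adapted map $\Phi$ near $x$ whose coordinates, in some basis of $T$, are all of the form $a/b$ or $\ln(a/b)$, with $a$ and $b$ linear forms.
\end{enumerate}
If these statements hold and the family is indecomposable at $x$, then it is arithmetic or geometric, with forms equal to $1$ at $x$.
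\end{theo}

The proof is in Appendix A. Its central step turns $P$ into a product on $V$ for which all the kernels $K_j$ are ideals. This product yields an element of $E_x$ that is either nilpotent or invertible when the family is indecomposable. The first case gives the arithmetic mean and the second the geometric mean. In general, $\Phi$ consists of one block of the form \eqref{eq:phi} for each indecomposable summand of $T$.

Statement 3 is a linear system in the coefficients of $P$. As an illustration, take $p=5$ and the three ternary diagrams
$$\clo(y^1,y^2,y^4),\qquad \clo(y^2,y^3,y^5),\qquad \clo(y^1,y^3,y^4+y^5).$$
In the canonical basis, their kernels are spanned by $\{e_3,e_5\}$, $\{e_1,e_4\}$ and $\{e_2,e_4-e_5\}$. The forms $w_1=y^4-(x^4/x^1)y^1$, $w_2=y^5-(x^5/x^3)y^3$ and $w_1+w_2$ vanish on $T_1$, $T_2$ and $T_3$ respectively. A solution of \eqref{eq:P} would therefore satisfy
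$$w_1P(x,y,e_4)=(w_1+w_2)P(x,y,e_4)=w_2P(x,y,e_5).$$
This linear function of $y$ would vanish on $K_1+K_3+K_2=V$, and yet equal $1$ at $x$. Hence no smooth symmetric mean is stable for the three diagrams, however small the range of the data.

\subsection{Uniqueness}

For irreducible families, smoothness and symmetry can both be dropped, and the conclusion is no longer local.

\begin{theo}[Trichotomy]\label{th:tri}
Suppose that the family is irreducible at some point of $D$, and that $M$ satisfies C1--C3. Then one of the following holds.
\begin{enumerate}
\item[A)] $M$ is dictatorial.
\item[B)] The family is arithmetic with $b>0$ on $D$, and $M$ is given by \eqref{eq:ari} on $D^n$.
\item[C)] The family is geometric, and $M$ is given by \eqref{eq:geo} whenever the samples lie in the same cell. The weights are the same for all cells.
\end{enumerate}
Such a family cannot be both arithmetic and geometric, and its forms are unique up to scale and order.
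\end{theo}

The proof is in Appendix B. The four families below are irreducible at the barycenter, by the criterion on gradients.
\begin{enumerate}
\item The family of all parts is arithmetic with $b=\sigma$. One recovers the weighted arithmetic mean of \citet{AM}.
\item The family of all ratios $y^k/y^l$ is geometric with $b_r=y^r$, and there is one cell. The stable means are the weighted averages of ilr coordinates, with weights common to all coordinates. This is the counterpart that these authors asked for.
\item The parts $y^1,\dots,y^{p-1}$ and their mutual ratios form a geometric family with basis $(y^1,\dots,y^{p-1},\sigma)$. Therefore $M^k=\prod_i(x_i^k)^{\lambda_i}$ for $k<p$, as in the Introduction.
\item For $p=4$, consider $y^1$, $y^2$, $y^1/y^3$ and $y^2/y^4$. The spaces $U_3$ and $U_4$ are complementary, so the family is not arithmetic. If it were geometric, each basis form would lie in $U_3$ or in $U_4$. But $U_1\cap U_2=\R\sigma$ would be spanned by a basis form, and $\sigma$ lies in neither space. Every mean satisfying C1--C3 is thus dictatorial.
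\end{enumerate}

\subsection{Means that treat the parts alike}

A mean intended for general use should not depend on the numbering of the parts. In that case it is not even necessary to say which report matters.

\begin{theo}[One report is enough]\label{th:one}
Let $D=\BS$ and $p\ne4$. A mean satisfies C1, C3 and C5 and is stable for at least one report if and only if either $M=\sum_i\lambda_ix_i$, or
\begin{equation}\label{eq:pseudo}
M^k+\beta=(1+p\beta)\,\frac{\prod_{i=1}^n(x_i^k+\beta)^{\lambda_i}}{\sum_{l=1}^p\prod_{i=1}^n(x_i^l+\beta)^{\lambda_i}},\qquad k=1,\dots,p,
\end{equation}
for some $\beta\ge0$. The $\lambda_i$ add up to $1$. They are arbitrary real numbers in \eqref{eq:pseudo} with $\beta=0$, and nonnegative in all other cases.
\end{theo}

The proof is in Appendix C, which also shows that $p=4$ is a true exception. Formula \eqref{eq:pseudo} adds a pseudocount $\beta$ to each part, averages log-ratios, and removes the pseudocount. This device is usually regarded as an ad hoc remedy for zeros, but here it follows from the axioms. It joins the normalized geometric mean ($\beta=0$) to the arithmetic mean ($\beta\to\infty$). Every other mean satisfying C1, C3 and C5 is stable for no report at all.

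\section{Geostatistical compositional data}
\label{sec:cov}

Let $\Phi$ be adapted near $x$, and let $\mathcal X(s)$, $s\in\R^d$, be a compositional random field with values in the domain of $\Phi$. Fix a basis of $T$. Assume that $Y=\Phi(\mathcal X)$ is second-order stationary, with $C(h)=\hbox{Cov}\{Y(s),Y(s+h)\}$, and that its covariance matrix at any finite set of distinct sites is nonsingular. The cokriging of the mean is $\sum_i\Lambda_iY(s_i)$, where
\begin{equation}\label{eq:gls}
\sum_i\Lambda_i=I,\qquad \sum_i\Lambda_iC(s_l-s_i)=\Gamma,\quad l=1,\dots,n,
\end{equation}
and $\Gamma$ is the positive definite covariance matrix of the estimator \citep{Wackernagel2003}. Applying $\Phi^{-1}$ gives a mean, defined at least for data near $x$. By \eqref{eq:adapted}, this mean is stable exactly when every $\Lambda_i$ belongs to $E_x$.

\begin{theo}\label{th:cov}
Suppose that $C(h)\to0$ as $|h|\to\infty$. The cokriging of the mean is stable for all $n$ and all distinct sites if and only if
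$$R(h):=C(h)C(0)^{-1}\in E_x\qquad\hbox{for all}\ h\in\R^d.$$
\end{theo}

\pr A matrix algebra containing $I$ is closed, and it contains the inverse of each of its invertible elements. Put $N=\Gamma C(0)^{-1}$.

If all $R(h)$ lie in $E_x$, so do the blocks $Q_{il}$ of the inverse of the block matrix $[R(s_l-s_i)]_{il}$. By \eqref{eq:gls}, $\Lambda_l=N\sum_iQ_{il}$ and $N\sum_{i,l}Q_{il}=I$. Hence $N$ and the $\Lambda_l$ lie in $E_x$.

Conversely, take $s_1=0$, $s_2=h\ne0$, and let $|s_3|\to\infty$. The covariance matrix has a nonsingular limit, so the weights converge to elements of $E_x$ satisfying
$$\Lambda_1+\Lambda_2R(-h)=\Lambda_1R(h)+\Lambda_2=\Lambda_3=N,$$
with $N$ invertible. Thus $\Lambda_1\{I-R(h)R(-h)\}=N\{I-R(-h)\}$. The right-hand side is invertible, because $2a^\top\{C(0)-C(-h)\}a$ is the variance of $a^\top\{Y(h)-Y(0)\}$, which is positive for $a\neq0$. So $\Lambda_1$ is invertible, and $R(h)=\Lambda_1^{-1}(\Lambda_3-\Lambda_2)\in E_x$. \epr

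For an irreducible family, this is the proportional model found by \citet{AM}. Some condition at infinity is needed even in that case, since adding a constant covariance matrix to $C$ does not change the weights.

Decomposable families allow richer models. Suppose that the parts are divided into groups, and that the reports are the shares of the parts within their group and the ratios of the group totals. The shares, one being omitted in each group, and the log-ratios of the totals give adapted coordinates. Each group may then have its own correlation function and the totals yet another one, the blocks being uncorrelated, with no loss of stability.

\section{Discussion}
\label{sec:disc}

Three conclusions can be drawn.
\begin{itemize}
\item Coherence with amalgamations, subcompositions and changes of units never calls for a third geometry. If a power transformation, or any other smooth transformation, gives a stable symmetric mean near a composition, then ratios and log-ratios give one too.
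\item The choice between ratios and log-ratios can be read from the list of quantities to be reported. For an irreducible list, a common denominator imposes the arithmetic mean and a common basis imposes the geometric mean. If there is neither, only dictatorships remain and the list must be shortened.
\item The conflict between stability and covariance modeling is a matter of degree, measured by the algebra $E_x$. Each added report can only shrink this algebra, and the proportional model is the last stage.
\end{itemize}

These results have limits. Theorem \ref{th:exist} is local, and it does not say when the mean extends to the whole simplex. We do not know whether its smoothness assumption can be weakened to continuity for families that are not irreducible. In case C of Theorem \ref{th:tri}, samples from different cells are not covered, a situation that arises only if some $b_r$ changes sign on $D$. Finally, compositions with zero parts have not been considered.

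\subsection*{Appendix A: Proof of Theorem \ref{th:exist}}

If $\Phi$ is adapted, then $\Phi^{-1}\{n^{-1}\sum_i\Phi(x_i)\}$ is defined near $x$ and satisfies C1, C2 and C4. Hence $4\Rightarrow1$. The weights of a symmetric mean equal $I/n$, so $1\Rightarrow2$.

\subsubsection*{Proof of $2\Rightarrow3$}

The idea is to linearize a doubling map, as is done for the canonical coordinates of a local loop \citep{Akivis1992}. Only the Taylor expansion of order three is needed.

Suppose that $\Lambda_1$ and $I-\Lambda_1$ are invertible, and put $m(y,z)=M(y,z,\dots,z)$. The maps $f_1=m(\cdot,x)$ and $f_2=m(x,\cdot)$ are local diffeomorphisms fixing $x$. Their derivatives send the tangent spaces of the fibres of $\rho_j$ into, hence onto, tangent spaces of fibres of $\rho_j$. Their inverses therefore have the same property, and so has
$$f(y)=m(f_1^{-1}(y),f_2^{-1}(y)).$$
Moreover $f(x)=x$ and $Df(x)=2I$.

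Let $w$ be a form on $T$, that is, a form on $V$ with $w(x)=0$. Take a smooth function $g$ near $x$ in $\BS$ with $g(x)=0$ and $Dg(x)=w$. Write $f^*g=g\circ f$ and put
$$\phi=\tfrac1{12}(f^*-8)(f^*-4)g .$$
Then $D\phi(x)=w$. If $w=0$, the Taylor expansion of $(f^*-4)g$ has no terms of degree at most 2, and that of $\phi$ has no terms of degree at most 3. So the expansion of $\phi$ to order three depends only on $w$, and it does so linearly.

Extend $\phi$ to a neighborhood of $x$ in $V$ as a homogeneous function of degree $0$, and define $P$ by
$$w\circ P=\tfrac12D^3\phi(x)\qquad\hbox{for all}\ w .$$
Euler's identity, used twice, gives $D^3\phi(x)(x,x,v)=-2D^2\phi(x)(x,v)=2w(v)$. This is the first half of \eqref{eq:P}. If $w$ vanishes on $T_j$, then $w\in U_j$, and we may take $g=w/b$ with $b\in U_j$ and $b(x)=1$. The functions $g$, $f^*g$ and $f^*f^*g$ are constant along the fibres of $\rho_j$ near $x$. The derivative of $\phi$ along any $k\in K_j$ then vanishes identically, so that $wP(k,\cdot,\cdot)=0$. This is the second half. \epr

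\subsubsection*{Proof of $3\Rightarrow4$ and of the last assertion}

Call \emph{system} a nonzero finite-dimensional space with a family of subspaces. Its endomorphisms are the linear maps preserving each subspace, and decompositions are defined as in Sect.~\ref{sec:primer}. Every system is a direct sum of indecomposable ones. By Fitting's lemma, an endomorphism $A$ of an indecomposable system is invertible or nilpotent. Indeed, for large $N$, the projection onto the range of $A^N$ along its kernel is a polynomial in $A$. It is therefore an endomorphism, and must be $I$ or $0$. In particular:
\begin{enumerate}
\item[(F)] An endomorphism of an indecomposable system that is not onto has trace zero.
\end{enumerate}

The next lemma is pure linear algebra, and $V$ may have any dimension in it.

\begin{lem}\label{lem:alg}
Let $(V,K_j)$ be a system, and let $x\neq0$ belong to no $K_j$. Suppose that the quotient system $(T,T_j)$ is indecomposable, that $T_j\ne T$ for all $j$, and that a symmetric trilinear map $P$ satisfies \eqref{eq:P}. Then either a form $b$ with $b(x)=1$ vanishes on every $K_j$, or $V$ has a basis $(v_r)$ with $\sum_rv_r=x$ such that each $K_j$ is spanned by some of the $v_r$.
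\end{lem}

\pr \emph{Step 1: a product on $V$.} Given $y,v\in V$, choose $a\in V$ with $\pi a=P(x,y,v)$. The linear map
$$u\mapsto P(u,y,v)-P(u,x,a)$$
vanishes at $x$ and sends each $K_j$ into $T_j$. It thus induces an endomorphism $A$ of $(T,T_j)$. Replacing $a$ by $a+tx$ replaces $A$ by $A-tI$. So exactly one choice of $a$ gives $\tr A=0$, and we denote it by $y*v$. By uniqueness, this product is bilinear and commutative, and $x*v=v$.

Let $y\in K_j$. Then $P(x,y,v)\in T_j$, so $a$ can be chosen in $K_j$. For this choice the range of $A$ lies in $T_j\ne T$, and $\tr A=0$ by (F). This choice is therefore $y*v$. We have shown that
\begin{equation}\label{eq:ideal}
K_j*V\subset K_j\qquad\hbox{for all}\ j.
\end{equation}

\emph{Step 2: trace forms.} Decompose the system $(V,K_j)$ into indecomposable summands $V_r$, with projections $\eps_r$. For $y\in V$, the map $B_r(y):v\mapsto\eps_r(y*v)$ is an endomorphism of the system $V_r$, by \eqref{eq:ideal}. Put
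$$c_r(y)=\tr B_r(y)/\dim V_r .$$
This is a linear form with $c_r(x)=1$. If $y\in K_j$, the range of $B_r(y)$ lies in $K_j\cap V_r$. By (F), $c_r$ thus vanishes on $K_j$ unless $V_r\subset K_j$.

\emph{Step 3: the alternative.} Define $\theta:V\to V$ by
$$\theta(y)=\sum_rc_r(y)\,\eps_rx .$$
Then $\theta x=x$, and $\theta K_j\subset K_j$ by Step 2. So $\theta$ induces an endomorphism of $(T,T_j)$, which is nilpotent or invertible.

If it is nilpotent, some power of $\theta$ has the form $y\mapsto b(y)x$, with $b(x)=1$. This power sends $K_j$ into $K_j\cap\R x=\{0\}$, so $b$ vanishes on every $K_j$.

If it is invertible, so is $\theta$. The vectors $v_r=\eps_rx$ then span $V$, which forces $V_r=\R v_r$ for every $r$. Since $K_j=\bigoplus_r(K_j\cap V_r)$, the second conclusion holds. \epr

Lemma \ref{lem:alg} proves the last assertion of the theorem. For a general family, decompose $(T,T_j)$ into indecomposable summands $T^{(m)}$, with projections $\eps_m$. Put
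$$V^{(m)}=\pi^{-1}T^{(m)},\qquad K_j^{(m)}=K_j\cap V^{(m)},\qquad J_m=\{j:\ T^{(m)}\not\subset T_j\}.$$
The map $\pi$ is a bijection from $K_j^{(m)}$ onto $T_j\cap T^{(m)}$. Lemma \ref{lem:alg} applies to $V^{(m)}$, to the subspaces $K_j^{(m)}$ with $j\in J_m$, and to the restriction of $\eps_mP$. We obtain a map $\Phi_m$ of one of the forms \eqref{eq:phi}, from a neighborhood of $x$ in $V^{(m)}$ to $T^{(m)}$. It satisfies \eqref{eq:adapted} for these subspaces.

To assemble the $\Phi_m$, we construct linear maps $R_m:V\to V^{(m)}$ such that
\begin{equation}\label{eq:retract}
R_mx=x,\qquad \pi R_m=\eps_m\pi,\qquad R_mK_j\subset K_j^{(m)}\ \ \hbox{for}\ j\in J_m .
\end{equation}
Let $V'=\ker(\eps_m\pi)$. Then $V=V^{(m)}+V'$, $V^{(m)}\cap V'=\R x$ and $K_j=K_j^{(m)}\oplus(K_j\cap V')$. For $y\in V'$, the map $u\mapsto\eps_mP(x,y,u)$ on $V^{(m)}$ vanishes at $x$. It induces an endomorphism $A_y$ of the system $T^{(m)}$. The form $c(y)=\tr A_y/\dim T^{(m)}$ satisfies $c(x)=1$. If $j\in J_m$ and $y\in K_j\cap V'$, the range of $A_y$ lies in $T_j\cap T^{(m)}\neq T^{(m)}$, so $c(y)=0$ by (F). Let $R_m$ be the identity on $V^{(m)}$, and put $R_my=c(y)x$ on $V'$. These definitions agree on $\R x$, and \eqref{eq:retract} holds.

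Now define
$$\Phi(y)=\sum_m\Phi_m(R_my).$$
Its coordinates are ratios and log-ratios of linear forms. Its derivative at $x$ is $\sum_m\eps_m\pi=\pi$, so it is a diffeomorphism near $x$ in $\BS$. For $y,z$ near $x$, we have $\Phi(y)-\Phi(z)\in T_j$ if and only if $z$ belongs to the subspace
$$Z_j(y)=\{z\in V:\ R_mz\in K_j^{(m)}+\R R_my\ \ \hbox{for all $m$ such that}\ j\in J_m\}.$$
By \eqref{eq:retract}, $Z_j(y)$ contains $K_j+\R y$. The $R_m$ induce a linear map from $V/\R y$ to $\bigoplus_mV^{(m)}/\R R_my$. It is bijective for $y=x$, hence for $y$ in a neighborhood of $x$ that does not depend on $j$. In this neighborhood,
$$\dim Z_j(y)\le1+\sum_m\dim(T_j\cap T^{(m)})=1+\dim K_j .$$
Since $y\notin K_j$, it follows that $Z_j(y)=K_j+\R y$. So $\Phi$ is adapted. \epr

\subsection*{Appendix B: Proof of Theorem \ref{th:tri}}

If the family is irreducible at $x$, so is some finite subfamily, because $E_x$ is an intersection of subspaces of a finite-dimensional space. For this subfamily, $E_y$ is defined by linear equations with coefficients polynomial in $y$, and these equations have the largest possible rank at $y=x$. The points of irreducibility are therefore dense in $\BS$.

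In the next three lemmas, the family is irreducible at $x\in D$, and we may assume that it is finite. Since $\dim T\ge2$, the algebra $E_x$ contains no map of rank one.

\begin{lem}\label{lem:flat}
Let $\Omega\subset T^m$ be open and connected, and let $G:\Omega\to T$ be continuous. Suppose that $G(z)-G(z')\in T_j$ whenever $z-z'\in T_j^m$. Then $G(z)=\sum_i\lambda_iz_i+c$ for some real $\lambda_i$ and some $c\in T$.
\end{lem}

\pr The conclusion is local, and the hypothesis is preserved by convolution with a smooth kernel of small support. We may thus assume that $G$ is smooth. Then $\partial_iG\in E_x$, so $\partial_iG=\mu_iI$. Write $\partial_{i,u}$ for the derivative in $z_i$ along $u$. Equality of mixed derivatives gives $(\partial_{l,v}\mu_i)u=(\partial_{i,u}\mu_l)v$. Taking $u$ independent of $v$ shows that $\mu_i$ is constant. \epr

The second lemma is related to the topological rigidity of webs \citep{Dufour1985}. Its proof uses difference quotients and the Sobolev embedding \citep[Chap.~7]{GT1983}. It also uses the multiplier theorem in the following form: a Fourier multiplier that is homogeneous of degree $0$ and infinitely differentiable away from the origin is bounded on $L^q$ for $1<q<\infty$ \citep[Chap.~IV]{Stein1970}.

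\begin{lem}\label{lem:reg}
A mean satisfying C1--C3 is infinitely differentiable near $(x,\dots,x)$. If its weight $\Lambda_i$ at $x$ is zero, it does not depend on $x_i$ near that point.
\end{lem}

\pr Use the variable $z=(x_1-x,\dots,x_n-x)\in T^n$, and put $g(z)=M-x\in T$. Fix $q>2n(p-1)$.

\emph{Step 1: $g$ has derivatives in $L^q$.} For each $j$, choose $a_j\in U_j$ with $a_j(x)=1$. Let $\alpha=(i,j,k,w)$, where $k$ runs through a basis of $K_j$ and $w$ through a basis of $\{w\in U_j:w(x)=0\}$. Let $X_\alpha(z)$ be the vector field on $T^n$ whose $i$th component is $k-\sigma(k)x_i$ and whose other components vanish. Its flow preserves $\rho_j(x_i)$. With $h_\alpha(t)=w(t)/\{1+a_j(t)\}$, the quantity $h_\alpha(g)=w(M)/a_j(M)$ is a function of $\rho_j(M)$. By C2,
\begin{equation}\label{eq:pde}
X_\alpha\cdot\nabla\{h_\alpha(g)\}=0
\end{equation}
near $0$, in the sense of distributions.

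Consider the operator with constant coefficients $(\mathcal Pf)_\alpha=X_\alpha(0)\cdot\nabla\{w(f)\}$, acting on maps $f:T^n\to T$. Its symbol at $\zeta=(\zeta_1,\dots,\zeta_n)\ne0$ is $t\mapsto(\zeta_i(\pi k)\,w(t))_\alpha$. It is injective: if it vanished at $t\neq0$, then for any $\zeta_i\ne0$ the map $\zeta_i(\cdot)t$ would be an element of $E_x$ of rank one. Applying the left inverse of the symbol and the multiplier theorem, we get
\begin{equation}\label{eq:mult}
\|f\|_q\le c_q\sum_\alpha\|F_\alpha\|_q\qquad\hbox{whenever}\ (\mathcal Pf)_\alpha=\dv F_\alpha\ \hbox{for all}\ \alpha,
\end{equation}
for continuous $f$ and $F_\alpha$ with compact support.

Let $\chi$ be a smooth cutoff function, equal to $1$ near $0$. By \eqref{eq:pde},
$$(\mathcal P(\chi g))_\alpha=\dv\{\chi N_\alpha(z,g)\}+r_\alpha,$$
where $N_\alpha(z,t)=w(t)X_\alpha(0)-h_\alpha(t)X_\alpha(z)$, and $r_\alpha=h_\alpha(g)\dv(\chi X_\alpha)$ is continuous with compact support. For a small vector $e\in T^n$, write $\delta f=f(\cdot+e)-f$. The derivative of $N_\alpha$ in $t$ vanishes at $(0,0)$, and $g$ is continuous with $g(0)=0$. Given $\epsilon>0$, we can thus take the support of $\chi$ so small that
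$$|\delta\{\chi N_\alpha(z,g)\}|\le\epsilon\,|\delta(\chi g)|+O(|e|)$$
uniformly, as $e\to0$. Moreover, $\delta r_\alpha$ is the divergence of $e\int_0^1r_\alpha(\cdot+se)\,ds$, which is $O(|e|)$. For small $\epsilon$, inequality \eqref{eq:mult} applied to $\delta(\chi g)$ gives
$$\|\delta(\chi g)\|_q\le\tfrac12\|\delta(\chi g)\|_q+O(|e|).$$
The difference quotients of $\chi g$ are therefore bounded in $L^q$, and $g\in W^{1,q}$ near $0$.

\emph{Step 2: a closed differential system.} By \eqref{eq:pde} and the chain rule, $A=\partial_iM$ satisfies almost everywhere the linear equations
$$Dh_\alpha(g)\,A\,\{k-\sigma(k)x_i\}=0.$$
Their coefficients are infinitely differentiable functions of $(x_i,M)$, and at $(x,x)$ their solutions form the line $\R I$. Keep $(p-1)^2-1$ equations that are independent at $(x,x)$. Nearby, their solutions are the multiples of a matrix $A_i=A(x_i,M)$, where $A(\cdot,\cdot)$ is infinitely differentiable and $A(x,x)=I$. Hence
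\begin{equation}\label{eq:mu}
\partial_iM=\mu_iA_i,\qquad \mu_i\in L^q .
\end{equation}
Take independent $u,v\in T$ and any indices $i,l$, and write $\partial=\partial_{i,u}$ and $\partial'=\partial_{l,v}$. Choose a linear form $\eta$, infinitely differentiable as a function of $(z,M)$, such that $\eta(A_iu)=1$ and $\eta(A_lv)=0$. The identity
$$\partial'\{\eta(\partial M)\}-\partial\{\eta(\partial'M)\}=(\partial'\eta)(\partial M)-(\partial\eta)(\partial'M)$$
holds for smooth $\eta$ and $M$. By density, it holds in the sense of distributions for $\eta,M\in W^{1,2}$. Using \eqref{eq:mu} and the derivatives of the two conditions on $\eta$, it becomes
$$\partial'\mu_i=\mu_l\,\eta\{(\partial A_l)v\}-\mu_i\,\eta\{(\partial'A_i)u\}.$$
If $l\ne i$, then $A_l$ depends on $x_i$ only through $M$, so $\partial A_l$ contains the factor $\mu_i$. In all cases we obtain
\begin{equation}\label{eq:closed}
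\nabla\mu_i=\mu_i\,H_i(z,M,\mu),
\end{equation}
where $H_i$ is infinitely differentiable and affine in $\mu=(\mu_1,\dots,\mu_n)$. So $\mu\in W^{1,q/2}$, and $\mu$ is continuous because $q/2>n(p-1)$. Equations \eqref{eq:mu} and \eqref{eq:closed} now show by induction that $(M,\mu)$ has continuous derivatives of all orders. If $\mu_i(0)=0$, integrating \eqref{eq:closed} along segments gives $\mu_i=0$ near $0$. \epr

\begin{lem}\label{lem:cont}
Let $g:D\to\BS$ be continuous, and suppose that $\rho_j(g(y))$ depends only on $\rho_j(y)$, for each $j$. If $g=x$ on a neighborhood of $x$, then $g=x$ on $D$.
\end{lem}

\pr Every point of $D$ lies in a compact ellipsoid $Q\subset D$ having $x$ in its interior. Put $Q_t=x+t(Q-x)$, and let $t\in(0,1]$ be maximal such that $g=x$ on $Q_t$. We show that $g=x$ near each boundary point $y_0$ of $Q_t$. By compactness, this forces $t=1$.

Let $\xi$ be the linear form that vanishes on the hyperplane of $\BS$ tangent to $Q_t$ at $y_0$, with $\xi(x)=1$. Put $\Psi(y)=\pi y/\xi(y)$. This hyperplane cuts a small ball around $y_0$ into two open halves, and $\Psi$ maps each half homeomorphically onto a connected open subset of $T$. On the ball, $g$ is close to $x$, so $\Psi\circ g$ is defined and continuous. We check that $G=\Psi\circ g\circ\Psi^{-1}$ satisfies the hypothesis of Lemma \ref{lem:flat} for each $j$.

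If $\xi\in U_j$, then $\Psi$ satisfies \eqref{eq:adapted} for this $j$, and the hypothesis follows from the assumption on $g$. If $\xi\notin U_j$, choose $k\in K_j$ with $\xi(k)>0$. For a small $\epsilon>0$, the point $\clo(y_0+\epsilon k)$ is interior to $Q_t$, and so is $\clo(y+\epsilon k)$ for all $y$ near $y_0$. Since $y$ and $\clo(y+\epsilon k)$ lie in the same fibre, $\rho_j(g(y))=\rho_j(x)$. If the ball is small enough, $G$ therefore takes all its values in $T_j$.

By Lemma \ref{lem:flat}, $\Psi(g(y))=\lambda\Psi(y)+c$ on each half. As $y\to y_0$, the left-hand side tends to $\Psi(x)=0$ while $|\Psi(y)|\to\infty$. Hence $\lambda=0$ and $c=0$, and $g=x$ on the ball. \epr

We now prove the theorem.

\medskip\noindent\emph{Uniqueness of the forms.} Suppose that the family is geometric. Choose a point $x$ of irreducibility at which no $b_r$ vanishes, and normalize $b_r(x)=1$. Then
\begin{equation}\label{eq:sep}
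\hbox{for all}\ r\ne s,\ \hbox{there is a $j$ with}\ b_s\in U_j\ \hbox{and}\ b_r\notin U_j .
\end{equation}
Otherwise $y\mapsto\{b_s(y)-b_r(y)\}v_s$ would vanish at $x$, preserve every $K_j$, and induce an element of $E_x$ of rank one. By \eqref{eq:sep}, the lines $\R b_r$ are exactly the one-dimensional intersections of spaces $U_j$, and the intersection of all $U_j$ is zero. If instead the family is arithmetic, this last intersection is a line. Otherwise it would contain a form $w\ne0$ with $w(x)=0$, and the maps $w(\cdot)t$ would belong to $E_x$.

\medskip

At each point $x\in D$ of irreducibility, Lemma \ref{lem:reg} shows that $M$ has weights $\Lambda_i=\lambda_i(x)I$, with $\sum_i\lambda_i(x)=1$. There are two cases.

\medskip\noindent\emph{First case: all the $\lambda_i(x)$ equal $0$ or $1$, at every such $x$.} By Lemma \ref{lem:reg} and C1, $M=x_{i(x)}$ near $(x,\dots,x)$ for some index $i(x)$. Fix $x_{i(x)}=x$, and release the other samples one at a time by Lemma \ref{lem:cont}. This shows that $M=x$ whenever $x_{i(x)}=x$, wherever the other samples lie in $D$. If $i(x)\ne i(x')$ for two points $x\ne x'$, placing them at these two positions would give both $M=x$ and $M=x'$. The index is therefore constant. By density and C3, $M$ is dictatorial.

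\medskip\noindent\emph{Second case: some $\lambda_i=\lambda_i(x)$ differs from $0$ and $1$.} By Theorem \ref{th:exist}, the family is arithmetic or geometric, with forms equal to $1$ at $x$. Let $\BS_+$ be the part of $\BS$ where these forms are positive, and put $D_+=D\cap\BS_+$, a convex set. Let $O$ be the connected component of $(x,\dots,x)$ in the open set $D_+^n\cap M^{-1}(\BS_+)$. Lemma \ref{lem:flat}, applied in the coordinates \eqref{eq:phi}, shows that \eqref{eq:ari} or \eqref{eq:geo} holds on $O$. The right-hand side of that formula is continuous on $D_+^n$, and the forms are positive on it. The formula thus persists on the closure of $O$ in $D_+^n$, where it forces $M\in\BS_+$. Hence $O$ is closed in $D_+^n$, and $O=D_+^n$.

Suppose that the family is arithmetic and that $D_+\ne D$. The hyperplane $b=0$ then contains two distinct points $y,y'$ of $D$. At least two weights are nonzero, say $\lambda_1$ and $\lambda_2$. Letting $x_1\to y$ in \eqref{eq:ari} gives $M(y,x_2,\dots,x_n)=y$ for all $x_2,\dots,x_n\in D_+$. Similarly, $M(x_1,y',x_3,\dots,x_n)=y'$. By continuity, $M(y,y',x_3,\dots,x_n)$ equals both $y$ and $y'$, a contradiction. This proves B.

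Suppose that the family is geometric. For $x'$ in any cell, the linear map that is diagonal in the basis $(v_r)$ and sends $x$ to $x'$ is invertible and preserves every $K_j$. The family is thus irreducible at $x'$, and the argument above gives \eqref{eq:geo} on each cell, with weights that might depend on the cell. Consider two cells with a common face in $b_r=0$. By \eqref{eq:sep}, some $U_j$ omits $b_r$, and it contains two other forms $b_s,b_t$. Samples near a generic point of the face can be moved across it along $v_r\in K_j$. This changes neither their ratios $b_s/b_t$ nor, by C2, the value of
$$|b_s(M)/b_t(M)|=\prod_i|b_s(x_i)/b_t(x_i)|^{\lambda_i}.$$
The two cells therefore have the same weights. Any two cells are joined by a chain of adjacent cells, as is seen by following a generic segment. This proves C. \epr

\subsection*{Appendix C: Proof of Theorem \ref{th:one}}

The listed means satisfy C1, C3 and C5. The arithmetic mean is stable for $y^1$, and \eqref{eq:pseudo} is stable for the report $\clo(y^1+\beta\sigma(y),\,y^2+\beta\sigma(y))$. For $\beta>0$ and nonnegative weights, the denominator in \eqref{eq:pseudo} is at most $1+p\beta$, by the inequality of arithmetic and geometric means. The numerator exceeds $\beta$, so $M\in\BS$.

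Conversely, let $M$ satisfy C1, C3 and C5 and be stable for a report with row space $U$. It is then stable for the family of all reports obtained by permuting the parts. Let $o$ be the barycenter and $W$ the space of forms vanishing at $o$. The only spaces of forms invariant under all permutations are $\{0\}$, $\R\sigma$, $W$ and the whole dual of $V$. A transposition $\tau$ fixes a hyperplane pointwise, so every subspace $Y\subset W$ satisfies
\begin{equation}\label{eq:refl}
\dim(Y\cap\tau Y)\ge\dim Y-1 .
\end{equation}

\emph{Step 1: $W$ is not a direct sum of two or more nonzero subspaces permuted by the group.} The group would act transitively on such summands, and some transposition would move one of them. By \eqref{eq:refl}, they would be $p-1$ lines. The action on these lines has a nontrivial kernel. Since $p\ne4$, this kernel contains the alternating group. Transitivity then gives $p-1\le2$, so $p=3$. But a cycle of length three acts on the plane $W$ as a rotation with no invariant line.

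\emph{Step 2: the family is irreducible at $o$.} Consider the subspaces of $W$ preserved by $A^\top$ for all $A\in E_o$. This collection is closed under intersections and permutations. It contains $U\cap W$, which is neither $\{0\}$ nor $W$. Let $Y$ be a nonzero member of smallest dimension. Some transposition $\tau$ moves $Y$, so $Y\cap\tau Y=\{0\}$, and $Y$ is a line by \eqref{eq:refl}. The images of this line span $W$. Hence $W$ is the direct sum of the joint eigenspaces of the maps $A^\top$, and these are permuted by the group. By Step 1 there is only one, which means that $E_o=\R I$.

\emph{Step 3: the forms.} We apply Theorem \ref{th:tri}. Dictatorships are weighted arithmetic means, so assume that $M$ is not dictatorial. In case B, the line $\R b$ is invariant, so $b$ is a multiple of $\sigma$ and $M=\sum_i\lambda_ix_i$.

In case C, the lines $\R b_r$ are permuted. If each of them were $\R\sigma$ or lay in $W$, then $p-1$ of them would contradict Step 1. So some $b_r$ has $b_r(o)\ne0$ and coefficients that are not all equal. Its images under permutations take the same value at $o$ and lie on $p$ lines, so there are at most $p$ of them. This forces all its coefficients but one to be equal. Up to scale and order, the basis is therefore $y^k+\beta\sigma(y)$, $k=1,\dots,p$, for some real $\beta$. If $\beta\ge0$, there is only one cell and \eqref{eq:geo} is \eqref{eq:pseudo}.

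\emph{Step 4: the signs.} Suppose first that $\beta<0$. The space $U$ is spanned by the forms $y^k+\beta\sigma$ with $k$ in a set $B$, where $2\le|B|\le p-1$. Write a row of the matrix $L$ as $\sum_{k\in B}c_k(y^k+\beta\sigma)$, and put $c=\sum_kc_k$. Its entries outside $B$ equal $\beta c$, so $c\le0$. Its entries in $B$ are nonnegative, with sum $(1+|B|\beta)c$. If $1+|B|\beta\ge0$, they must all vanish. This would hold for every row, and $L$ would have rank one. Hence $\beta<-1/(p-1)$.

Let $e=(0,1/(p-1),\dots,1/(p-1))$. If $\beta\ne0$, all the $y^k+\beta$ thus have the sign of $\beta$ near $e$. For samples near $e$, $M$ is given by \eqref{eq:pseudo} with absolute values inside the products. This formula is smooth near $(e,\dots,e)$, with partial derivatives $\lambda_iI$ at that point. By continuity, it gives $M^1\ge0$ for samples near $e$ in the closed simplex. Moving $x_i$ from $e$ into the simplex, while the other samples stay at $e$, shows that $\lambda_i\ge0$. The same argument applies to the arithmetic mean.

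Finally, let $\beta<0$. Since $M$ is not dictatorial, some $\lambda_i$ lies in $(0,1)$. Take $x_i\ne e$ near $e$ with $x_i^1=0$, and all other samples equal to $e$. For $k=1$, the numerator in \eqref{eq:pseudo} is $|\beta|$, and the denominator is strictly less than $|1+p\beta|$. Since $1+p\beta<0$, we get $M^1+\beta<\beta$, a contradiction. Hence $\beta\geq0$. \epr

\noindent\emph{The case $p=4$.} Put $F(s,t)=\frac12\{s+t+|s-t|(1-s-t)\}$. This function is strictly increasing in each argument on $(0,1)^2$, and $F(1-s,1-t)=1-F(s,t)$. The equations
$$M^k+M^l=F(x_1^k+x_1^l,\ x_2^k+x_2^l),\qquad k\ne l,$$
therefore define a vector $M$ with sum $1$. If $(s_1,s_2,s_3)$ and $(t_1,t_2,t_3)$ are positive with sum $1$, then
$$\sum_l|s_l-t_l|=2\max_l|s_l-t_l|\ge\sum_l|s_l-t_l|(s_l+t_l),$$
so that $\sum_lF(s_l,t_l)\ge1$. For fixed $k$, the three numbers $x_i^k+x_i^l$ add up to more than $1$. By monotonicity, $2M^k+1=\sum_{l\ne k}(M^k+M^l)>1$, and so $M\in\BS$. This mean satisfies C1, C3 and C5, and it is stable for the report $(y^1+y^2,y^3+y^4)$. It is not differentiable, so it is not among the means of Theorem \ref{th:one}.

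\end{document}
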